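\documentclass{elsarticle}

\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Blind renovation vs.\ RED: the optimal trade-off between losses and queue length in the overloaded $M/D/1/N$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note deals with the $M/D/1/N$ queue with a fixed, known load $\rho>1$, in which a batch of waiting customers may be removed at each service completion (renovation). The rule that chooses the batches is blind. It may be random and may adapt to overflows, idle periods and its own removals, but it sees neither the queue length nor the accepted arrivals. We find the best trade-off between the mean number $L$ in the system and the excess $\varepsilon$ of the loss probability over $1-1/\rho$. If $N\to\infty$ and $\log N\ll\log(1/\varepsilon)\ll N$, the least $L$ is asymptotic to $[3\rho N^2\log(1/\varepsilon)/(\rho-1)]^{1/3}$, whereas RED needs only order $\log(1/\varepsilon)$. The exact asymptotics is also found when $\varepsilon$ decays exponentially in $N$ at a rate below that of tail drop. For all large $L\le N\le\infty$, the least $\varepsilon$ has order $L^{-2}e^{-\Theta(L^3/N^2)}$ if an oversized batch is truncated, and $L^{-3}e^{-\Theta(L^3/N^2)}$ if it is cancelled. These two orders are attained by an explicit periodic schedule.
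\end{abstract}

\end{frontmatter}

\section{System description}

The system is a single-server FCFS queue with $N$ waiting places, $1\le N\le\infty$. The input is Poisson with rate $\lambda$, every service lasts $d$, and an arrival that finds all places taken is lost. We take $d$ as the time unit and assume overload:
\[
\rho=\lambda d>1,\qquad v=\rho-1 .
\]

Renovation \cite{Kreinin,Zaryadov} is the removal of a batch of waiting customers at a service completion. Here the batch is taken from the head of the queue. Let \emph{step} $n$ consist of the $n$th service and the idle period after it, if there is one. Let $A_n$ be the number of arrivals during this service, and $W_n$ the number left waiting when the next service starts, with $W_0=0$. If $R_n$ customers are removed, then
\begin{equation}\label{dyn}
Y_n=W_{n-1}+A_n-1,\qquad Z_n=\min(Y_n^+,N-1),\qquad W_n=Z_n-R_n .
\end{equation}
Thus $Z_n$ customers can be removed, since one is reserved for the next service. Step $n$ is \emph{idle} if $Y_n=-1$, and $I_n$ is the indicator of this event. The number of blocked arrivals is $O_n=(Y_n-N+1)^+$, and step $n$ is an \emph{overflow} if $O_n>0$.

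The mechanism \emph{requests} the removal of $K_n\in\{0,1,\dots\}$ customers. Following Konovalov and Razumchik \cite{KR17}, an oversized request is treated in one of two ways.

\smallskip
\noindent\textit{Option 1}. It is truncated: $R_n=\min(K_n,Z_n)$.

\smallskip
\noindent\textit{Option 2}. It is cancelled: $R_n=K_n$ if $K_n\le Z_n$, and $R_n=0$ otherwise.

\smallskip
In \cite{KR17} the requests are independent with a common law $(q_i)$. The numerical study \cite{KR18} suggests that such a mechanism can perform as well as RED \cite{FJ,Bonald}, and \cite{KR17} leaves open how to choose it analytically. What separates renovation from RED is that the requests are made without measuring the queue. We ask how well any renovation rule with this property can perform.

Call a rule \emph{blind} if $K_n$ is a function of $n$, of a random seed independent of the arrivals, and of the \emph{signals}
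\[
O_1,\dots,O_n,\qquad I_1,\dots,I_n,\qquad R_1,\dots,R_{n-1}.
\]
The rule may be tuned to $\rho$, $N$ and the performance target. Every law $(q_i)$ gives a blind rule. So does every \emph{schedule}, that is, every deterministic periodic sequence $(K_n)$.

The first $n$ steps have mean duration $T_n=n+\rho^{-1}\sum_{k\le n}\EE I_k$. The loss probability is $\pi=\limsup_n[1-n/(\rho T_n)]$. The mean number in the system, $\bar N$, is the upper limit of $T_n^{-1}$ times the expected integral of the number in the system over these steps. Put
\[
\iota=\limsup_n\frac1n\sum_{k\le n}\EE I_k,\qquad w=\limsup_n\frac1n\sum_{k\le n}\EE W_k .
\]
No mechanism loses less than $1-1/\rho$, so we work with the \emph{excess loss} $\varepsilon$. During service $k$ the number in the system lies between $W_{k-1}+1$ and $W_{k-1}+1+A_k$. Hence
\begin{equation}\label{perf}
\varepsilon=\pi-\Big(1-\frac1\rho\Big)=\frac{\iota}{\rho(\rho+\iota)},\qquad
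\frac{w+1}{1+\iota/\rho}\le\bar N\le w+1+\rho .
\end{equation}

Let $\theta$ be the positive root of $\rho(1-e^{-\theta})=\theta$, and let $\varphi(s)=\rho(e^{-s}-1+s)$. For $\ell>0$ define
\[
H_\ell(t)=\min_{0<s\le\theta}\frac{\ell+t\varphi(s)}{s},\qquad
G_\ell(x)=\int_0^\infty\big(x-H_\ell(t)\big)^+dt .
\]
For $\ell<\theta N<\infty$ let $L^*=L^*(\ell,N)$ be the unique root $x\in(\ell/\theta,N)$ of
\begin{equation}\label{area}
G_\ell(x)=\frac{(N-x)^2}{2v}.
\end{equation}

\begin{theorem}\label{t1}
Fix $\rho>1$ and $\gamma\in(0,\theta)$. Let $N\to\infty$, $\ell/\log N\to\infty$ and $\ell\le\gamma N$. Under either option, the infimum of $\bar N$ over blind rules with $\varepsilon\le e^{-\ell}$ is $(1+o(1))L^*(\ell,N)$. If also $\ell/N\to0$, then
\begin{equation}\label{cube}
L^*(\ell,N)\sim\Big(\frac{3\rho}{\rho-1}\,N^2\ell\Big)^{1/3},
\end{equation}
and the infimum over schedules has the same asymptotics.
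\end{theorem}

\begin{theorem}\label{t2}
For each $\rho>1$ there are $c,C,L_0>0$ with the following property. Let $L$ be finite and $L_0\le L\le N\le\infty$. Let $\varepsilon_j(L,N)$ be the infimum of $\varepsilon$ over blind rules with $\bar N\le L$ under Option $j\in\{1,2\}$. Then
\[
c\,L^{-j-1}e^{-CL^3/N^2}\le\varepsilon_j(L,N)\le C\,L^{-j-1}e^{-cL^3/N^2}.
\]
The upper bound is attained by a schedule, the same for both options.
\end{theorem}

In the setting of Theorem~\ref{t1} the best RED dropping function has $\bar N\sim\ell/\theta$ (see Section~\ref{s21}). So blind renovation is within a constant factor of RED exactly when $\ell$ is of order $N$. By Theorem~\ref{t2}, the excess loss is polynomial in $L$ up to $L\asymp N^{2/3}$, and it is exponentially small in $L$ once $L\asymp N$. A larger buffer, which does RED no harm, makes blind renovation worse. The reason is that the only way to locate the queue without risking idleness is to let it fill.

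Control without queue-length information has been studied with other objectives. Hajek \cite{Hajek} proved that the most regular sequence is the best open-loop admission sequence for an exponential server. The closest information structure is that of Lin and Ross \cite{LR} and Honhon and Seshadri \cite{HS}. There a gatekeeper is told only of overflows and pays for rejected and lost customers, and a timer policy is optimal for a single server with no waiting room \cite{LR}. See \cite{HR} for recent work on unobservable queues. The BLUE algorithm \cite{Blue} also reacts to overflow and idle events, but it drops on arrival and is not covered here. Driving the queue to a boundary from time to time in order to recalibrate is an idea used in BBR \cite{BBR}.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\rho$, and in Section~\ref{s22} also on $\gamma$ and $\delta$.

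\section{Option 1}

Only the second half of the proof of Lemma~\ref{del} is specific to Option 1. Everything else in this section holds under both options, so we keep the index $j$ in the formulas.

\subsection{Distribution of the queue length}\label{s21}

Let $\Sigma(u,n)=\sum_{u<k\le n}(A_k-1-K_k)$. From \eqref{dyn},
\begin{gather}
\begin{aligned}
W_n&\ge W_u+\Sigma(u,n)&&\text{if $(u,n]$ contains no overflow},\\
W_u&\ge N-1-K_u&&\text{if $u$ is an overflow},
\end{aligned}\label{low}\\
W_n\le\max\{W_{n-1}+A_n-1-K_n,\;K_n\}.\label{up}
\end{gather}

Write $M_t$ for a sum of $t$ consecutive terms $A_k-\rho$, so that $\EE e^{-sM_t}=e^{t\varphi(s)}$. The function $\mu(s)=\EE e^{-s(A_k-1)}=e^{\varphi(s)-vs}$ is strictly convex, and $\mu(0)=\mu(\theta)=1$. For $y\ge0$ and $s>0$, Chernoff's bound gives
\begin{equation}\label{ch}
\begin{gathered}
\PP\{M_t\le-H_\ell(t)\}\le e^{-\ell},\qquad \PP\{M_t\le-y\}\le e^{-y^2/(2\rho t)},\\
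\PP\{M_t+vt\le-y\}\le e^{-sy}\mu(s)^t .
\end{gathered}
\end{equation}

On $(0,\theta]$ we have $cs^2\le\varphi(s)\le vs$. Hence $H_\ell$ is increasing with slope at most $v$, $H_\ell(0)=\ell/\theta$ and $H_\ell(t)\ge c\sqrt{\ell t}$. Also $H_{a\ell}(at)=aH_\ell(t)$, and so
\begin{equation}\label{hom}
G_{a\ell}(ax)=a^2G_\ell(x).
\end{equation}
Since $\varphi(s)\sim\rho s^2/2$ at zero, $H_1(t)\sim\sqrt{2\rho t}$ as $t\to\infty$. Thus $G_\ell(x)\sim x^3/(6\rho\ell)$ when $x/\ell\to\infty$. Comparing the two sides of \eqref{area} at fixed multiples of $(N^2\ell)^{1/3}$ proves \eqref{cube}.

A blind rule need not have a stationary regime, so we use time averages. Let $\av{X_k}$ be the limit of $n^{-1}\sum_{k\le n}\EE X_k$ along a subsequence on which the finitely many averages in use all converge. Events are identified with their indicators. We have $\EE I_{k+1}=e^{-\rho}\PP\{W_k=0\}$ and $e^{-sW_k}\ge e^{-sY_k}-(e^s-1)I_k$. Therefore
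\begin{equation}\label{zero}
\av{W_k=0}\le e^\rho\iota,\qquad(\mu(s)-1)\av{e^{-sW_k}}\le(e^s-1)\iota .
\end{equation}

The benchmark for RED is the usual logarithmic law (cf.\ \cite{SSX} for exponential service). The second inequality in \eqref{zero} uses only $W_k\le Y_k^+$, so it holds for any dropping function that accepts arrivals to an empty system. With Jensen's inequality and $s$ close to $\theta$, it shows that $\varepsilon\le e^{-\ell}$ forces $\bar N\ge(1-o(1))\ell/\theta$. Conversely, a step dropping function reduces the capacity to some $m$. Then \eqref{low} and Lundberg's inequality $\PP\{\inf_t(M_t+vt)\le-y\}\le e^{-\theta y}$ give $\iota\le e^{-\theta(m-1)}$, so $m=\lceil\ell/\theta\rceil+1$ suffices.

All lower bounds for blind rules come from the next lemma. It is a change of measure, and it rests on the fact that a blind rule does not notice missing arrivals until the queue empties. Let $F_{k,t}$ be the event that the window $(k-t,k]$ contains no overflow.

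\begin{lemma}\label{del}
Consider a blind rule under Option $j$. Let $t,m\ge1$ and $y\ge0$ be integers, $\Lambda=\rho t$ and $m\le\sigma<\Lambda$. With $D=\prod_{i=0}^{m-1}\Lambda/(\sigma-i)$,
\[
\av{F_{k,t},\,W_k<m+y}\le\frac{\Lambda}{(\Lambda-\sigma)^2}+D\Big(\av{W_k<y}+m^{j-1}te^\rho\iota\Big).
\]
\end{lemma}

\begin{proof}[Proof for $j=1$]
Let $\omega_0$ be the vector of the $A_i$ in the window, and $S$ their sum. By Chebyshev's inequality, $\PP\{S<\sigma\}\le\Lambda/(\Lambda-\sigma)^2$. On $\{S\ge\sigma\}$ delete $m$ of these arrivals, one at a time and uniformly at random. Let $\omega_r$ be the vector after $r$ deletions. The seed and the earlier arrivals are kept. Given $S$, the vector $\omega_r$ is multinomial. So for a vector $\alpha$ with sum $a$, and $0\le r\le m$,
\begin{equation}\label{dens}
\PP\{S\ge\sigma,\,\omega_r=\alpha\}
=\frac{\Lambda^r\,\mathbf 1\{a+r\ge\sigma\}}{(a+1)\cdots(a+r)}\,\PP\{\omega_0=\alpha\}
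\le D\,\PP\{\omega_0=\alpha\}.
\end{equation}

Say that an input \emph{has a zero} if it yields $W_i=0$ at some step of the window. Suppose that $\omega_0$ has no overflow and $\omega_m$ has no zero. We claim that they produce the same signals. If this is true before step $i$, then $1\le Y_i(\omega_m)\le Y_i(\omega_0)\le N-1$. So $O_i=I_i=0$ for both inputs, and the request $K_i$ is the same. Since $W_i(\omega_m)\ge1$, the request is met in full under $\omega_m$, and hence under $\omega_0$. This proves the claim, and it follows that $W_k(\omega_m)=W_k(\omega_0)-m$.

Thus on $F_{k,t}\cap\{S\ge\sigma,\,W_k<m+y\}$ either $\omega_m$ has a zero or $W_k(\omega_m)<y$. Apply \eqref{dens}, average over $k$ and use \eqref{zero}.
\end{proof}

\subsection{Mean number in the system}\label{s22}

We prove Theorem~\ref{t1}. Note that $L^*>\ell/\theta\to\infty$.

\medskip
\noindent\textit{Lower bound.}
Take a blind rule with $\varepsilon\le e^{-\ell}$, so that $\iota\le Ce^{-\ell}$. Fix $\delta\in(0,1/2)$ and put $\ell'=(1-\delta)\ell$ and $H=H_{\ell'}$. We first show that after $t$ steps without overflow the queue is rarely below $H(t)$:
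\begin{equation}\label{env}
\av{F_{k,t},\,W_k<z}\to0,
\end{equation}
uniformly over the rules and over integers $0\le t\le N^2$ and $1\le z\le\min(N,H(t))$.

Taking $s=\theta+1/N$ in \eqref{zero} gives
\begin{equation}\label{ruin}
\av{W_k<y}\le CNe^{\theta y-\ell},\qquad 0\le y\le N .
\end{equation}
Since $z\le\ell'/\theta+vt$, this proves \eqref{env} for $t\le\ell^{3/4}$.

For $t>\ell^{3/4}$ use Lemma~\ref{del} with
\[
m=\min(z,\lfloor\theta t\rfloor),\qquad y=z-m,\qquad\sigma=\Lambda-\ell^{1/4}\Lambda^{1/2}.
\]
Here $\sigma/\Lambda\to1$ and $m\le\theta t=(1-e^{-\theta})\Lambda$. Define $s\in(0,\theta]$ by $m=\Lambda(1-e^{-s})$. Then
\[
\frac{m^2}{2\Lambda}\le\int_0^m\log\frac{\Lambda}{\Lambda-u}\,du=sm-t\varphi(s)\le\ell'-sy ,
\]
where the last inequality holds because $z\le H(t)$. Replacing $\Lambda-u$ by $\sigma-u$ increases the integral by at most $Cm(\Lambda-\sigma)/\Lambda\le C\ell^{3/4}$. So $\log D\le\ell'-sy+C\ell^{3/4}$. If $y>0$, then $m=\lfloor\theta t\rfloor$ and $\theta-s\le C/t$, whence $(\theta-s)y\le C\ell^{1/4}$. In all cases $De^{\theta y}\le e^{\ell'+C\ell^{3/4}}$. By the lemma and \eqref{ruin}, the left side of \eqref{env} is at most
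\[
\ell^{-1/2}+CN^3e^{-\delta\ell+C\ell^{3/4}}\to0 .
\]

Now put $x=\lfloor(1-2\delta)L^*\rfloor$. We compare the areas that the path spends below and above the level $x$. Let $\alpha_1=0$, let $\beta_i$ be the first overflow after $\alpha_i$, and let $\alpha_{i+1}$ be the first step $k\ge\beta_i$ with $W_k<x$. Let $r=\av{k\in\{\beta_1,\beta_2,\dots\}}$ be the frequency of the $\beta_i$.

For $1\le z\le x$ let $t(z)$ be the least integer $t\ge0$ with $H(t)\ge z$. Then $t(z)\le N^2$ for large $N$. If $W_k<z$ and $(k-t,k]$ contains an overflow, then $k\in[\alpha_i,\alpha_i+t)$ for some $i\ge2$. With \eqref{env}, this gives $\av{W_k<z}\le r\,t(z)+o(1)$. Moreover, $\sum_{z\le x}t(z)\le\sum_{t\ge0}(x+1-H(t))^+$. Summing over $z$ we get
\begin{equation}\label{below}
\av{(x-W_k)^+}\le r\big(x+1+G_{\ell'}(x+1)\big)+o(x).
\end{equation}

Next let $U(y)=((y-x)^+)^2$ and consider the increments $U(Y_k)-U(W_{k-1})$. We have $U(W_k)\le U(Y_k)$ and $U(W_{\alpha_i})=0$. So their sum over an initial part of $(\alpha_i,\beta_i]$ is nonnegative, and their sum over the whole interval is at least $(N-x)^2$. Whether $k$ lies in such an interval is known after step $k-1$. The conditional mean of the $k$th increment is at most $2v(W_{k-1}-x)^++\EE(A_k-1)^2$. Hence
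\begin{equation}\label{above}
r(N-x)^2\le2v\av{(W_k-x)^+}+C .
\end{equation}
By \eqref{below} and \eqref{above},
\[
w\ge x-o(x)+r\Big[\frac{(N-x)^2}{2v}-G_{\ell'}(x+1)-x-1\Big].
\]
For large $N$ we have $x+1\le(1-\delta)L^*$, so \eqref{hom} and \eqref{area} give $G_{\ell'}(x+1)\le(N-L^*)^2/(2v)$. The bracket is then at least $(L^*-x)^2/(2v)-x-1>0$. By \eqref{perf}, $\bar N\ge(1-2\delta-o(1))L^*$, and $\delta$ is arbitrary.

\medskip
\noindent\textit{An optimal rule.}
Fix $\delta>0$ with $(1+\delta)\gamma<\theta$. From now on put $\ell'=(1+\delta)\ell$, $H=H_{\ell'}$ and $x=L^*(\ell',N)$. By \eqref{hom}, $x\le(1+\delta)L^*(\ell,N)$. So it suffices to obtain $\varepsilon\le e^{-\ell}$ with $w\le x+o(x)$.

As the slope of $H$ is at most $v$, we have $G_{\ell'}(x)\ge(x-\ell'/\theta)^2/(2v)$. Hence $N-x\ge(N-\ell'/\theta)/2\ge cN$. Let $\tau$ be the largest integer with $H(\tau)\le x$. Then $\tau\le Cx^2/\ell$ and
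\begin{equation}\label{gain}
\sum_{t=0}^{\tau}(x-H(t))\ge G_{\ell'}(x)=\frac{(N-x)^2}{2v}.
\end{equation}

The rule requests nothing until the first overflow and then works in cycles, each with its own clock $t$:
\begin{itemize}
\item[--] the overflow step that opens the cycle has $t=0$;
\item[--] for $0\le t\le\tau$ the requests satisfy $K_0+\dots+K_t=\lfloor N-1+vt-H(t)\rfloor$;
\item[--] after that nothing is requested, and the first overflow $\zeta>\tau$ opens the next cycle.
\end{itemize}
The requests are nonnegative, and $K_t\le\rho$ for $1\le t\le\tau$. Since $Z=N-1$ at an overflow, the cycles are independent and identically distributed, and clearly $\EE\zeta<\infty$. The intended path is
\[
f(t)=H(t\wedge\tau)+v(t-\tau)^+\ge H(t).
\]

Put $K_t=0$ for $t>\tau$ and
\[
V_t=\min_{0\le u\le t\wedge\tau}\big[N-1-K_u+\Sigma(u,t)\big].
\]
By \eqref{low}, $W_t\ge V_t$ for $t<\zeta$. By \eqref{dyn}, equality holds as long as $V$ has stayed positive. The term $u=0$ has mean in $[f(t),f(t)+1)$. Each term $u\ge1$ has mean at least $f(t)+N-x-\rho-2\ge f(t)$. So \eqref{ch} gives $\PP\{V_t\le0\}\le(\tau+1)e^{-\ell'}$. For $t\ge N^2\ge2\tau$ we have $f(t)\ge vt/2$, and \eqref{ch} also gives the bound $(\tau+1)e^{-ct}$. Therefore
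\[
\eta=\sum_{t\ge0}\PP\{V_t\le0\}\le CN^4e^{-\ell'}=o(e^{-\ell}).
\]
An idle step is preceded by $W=0$. So a cycle has at most $\eta$ idle steps on average, and $\varepsilon\le\iota\le e^{-\ell}$.

For $t\le\tau$ we have $\EE W_t\le H(t)+1+\sqrt{\rho\tau}+N\eta=H(t)+o(x)$. For $\tau<t\le\zeta$, the conditional mean of $(Y_t-x)^2-(W_{t-1}-x)^2$ is at least $2v(W_{t-1}-x)$. For $\tau<t<\zeta$ we have $(Y_t-x)^2=(W_t-x)^2+(2x+1)I_t$. Summing,
\[
2v\,\EE\sum_{t=\tau}^{\zeta-1}(W_t-x)\le\EE(Y_\zeta-x)^2+(2x+1)\eta\le(N-x)^2+CN .
\]
The last step uses that the overshoot $Y_\zeta-N$ is stochastically at most a Poisson variable with mean $\rho$. Together with \eqref{gain} this gives
\[
\EE\sum_{t<\zeta}(W_t-x)\le o(x)(\tau+1)+CN .
\]
Now $\EE\zeta\ge\tau+1$, and Wald's identity gives $\rho\,\EE\zeta\ge N-\EE W_\tau\ge cN$. By the renewal-reward theorem, $w\le x+o(x)$.

\medskip
\noindent\textit{An optimal schedule.}
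Let $\ell/N\to0$. By \eqref{cube}, $\ell=o(x)$, $x=o(N)$ and $\tau\sim x^2/(2\rho\ell')\asymp N^2/x$. Put $\Delta=\lceil\ell'/\theta\rceil=o(x)$. Let $T$ be the least integer with $vT\ge N+H(T)$, so that $T\sim N/v$. Change the rule in two ways: reduce $K_0$ by $\Delta$, and open the next cycle at the fixed time $\zeta=\tau+T$. The result is a schedule.

By \eqref{low} and \eqref{ch}, the steps $(\tau,\zeta]$ contain no overflow with probability at most $e^{-\ell'}$. The probability that they contain one and $Z_\zeta<N-1-\Delta$ is at most $Te^{-\theta\Delta}$. So, except with probability $(T+1)e^{-\ell'}$, each cycle after the first starts with $V_0\le W_0\le V_0+\Delta$.

The previous estimate of $\PP\{W_t=0\}$ then applies, with extra terms for overflows at $u>\tau$. Each extra term is at most $e^{-\theta(N-1)}\le e^{-\ell'}$. Thus, except with probability $CN^4e^{-\ell'}$, the cycle has no idle step and all its requests are met in full. It follows that $\varepsilon\le e^{-\ell}$, and that $\EE W_t\le f(t)+o(x)$ for $t<\zeta$. Finally, by \eqref{gain},
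\[
\sum_{t<\zeta}(f(t)-x)\le\frac{vT^2}2-\frac{(N-x)^2}{2v}=o(N^2)=o(x\zeta).
\]
So again $w\le x+o(x)$. \qed

\subsection{Loss probability}\label{s23}

We prove the lower bound of Theorem~\ref{t2}, and its upper bound for $j=1$.

\medskip
\noindent\textit{Lower bound.}
Let $\bar N\le L$, so that $w\le2L$. We choose a small constant $c_0$, then a small constant $c_1$, and then a large $L_0$.

If $N$ consecutive services see no arrivals, the last of these steps is idle. So $\iota\ge e^{-\rho N}$, which settles the case $L>c_1N$. For $L\le c_1N$ put
\[
m=\lceil16L\rceil,\qquad t=\lfloor\min(L^2,c_0N^2/L)\rfloor,\qquad\Lambda=\rho t,\qquad\sigma=\Lambda-3\sqrt\Lambda .
\]
Suppose that $W_{k-t}\le N/2$ and that $(k-t,k]$ contains an overflow. Since $W_i\le W_{i-1}+A_i$, the nonnegative terms $(W_{i-1}+A_i)^2-W_{i-1}^2$ then add up to at least $3N^2/4$ over the window. By Markov's inequality,
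\begin{equation}\label{noov}
1-\av{F_{k,t}}\le\frac{2w}N+\frac{4t(2\rho w+\rho+\rho^2)}{3N^2}\le\frac14,\qquad\av{W_k\ge m}\le\frac18 .
\end{equation}
The choice of the constants also ensures $m+3\sqrt\Lambda\le\Lambda/2$. Hence
\[
\log D\le2m(m+3\sqrt\Lambda)/\Lambda\le C(1+L^3/N^2).
\]
Lemma~\ref{del} with $y=0$ gives $\frac58-\frac19\le Dm^{j-1}te^\rho\iota$. As $t\le L^2$, this is the required bound.

\medskip
\noindent\textit{The schedule.}
Let $b$ be a large integer with $10b\le N$. Let $J$ be the largest power of two not exceeding $\min(b,N^2/b^2)$, and put $\xi=b/J$. Then
\[
\max(1,b^3/N^2)\le\xi\le2\max(1,b^3/N^2).
\]
For $1\le i\le J$ let $\nu(i)$ be the largest power of two dividing $i$, and put $\nu(0)=2J$. Define
\[
a_i=\frac b2\Big(\frac{\nu(i)}J\Big)^{1/4},\qquad n_i=\Big\lfloor\frac{ib+a_0-a_i}v\Big\rfloor,\qquad0\le i\le J .
\]
Within a period, nonzero requests are made only at the times $n_0=0,n_1,\dots,n_J$. We call them \emph{cuts}. Cuts $1,\dots,J$ request $b$ customers. Cut $0$ and the period $T$ are as follows:
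\begin{itemize}
\item[--] if $N^2\ge b^3$ (\emph{large buffer}), cut $0$ requests $b$, and $T=n_J+\lfloor b/(2v)\rfloor$;
\item[--] if $N^2<b^3$ (\emph{small buffer}), cut $0$ requests $N-2b$, and $T=n_J+\lceil2N/v\rceil$.
\end{itemize}
Cut $0$ of the next period is also called cut $J+1$, with $n_{J+1}=T$. The cuts are deliberately irregular. As in dyadic chaining, the rare early cuts absorb the slow fluctuations of the queue and so protect the frequent cuts.

Call $(n_i,n_{i+1}]$ \emph{block} $i$. All blocks have length $\asymp b$, except block $J$ for a small buffer. In both cases $T\asymp Jb=b^2/\xi$. The mean of $\Sigma(0,n)$ lies in $[-b/2,2b]$ for $n\le n_J$. For a large buffer this holds for all $n\le T$, and $\EE\Sigma(0,T)\le-0.4b$.

Let $X_i$ be the value of $W$ just after cut $i$. For a small buffer, apply \eqref{low} and \eqref{ch} to block $J$. It contains no overflow with probability at most $e^{-cN}$. It contains one and ends with $Z<N-b$ with probability at most $CNe^{-\theta b}$. So from the second period on,
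\begin{equation}\label{reset}
\PP\{X_0\notin[b,2b]\}\le Ce^{-cb}\qquad\text{(small buffer)}.
\end{equation}

We check that $\bar N\le Cb$. For a large buffer, count the steps from the start of the process. Then \eqref{up} gives $W_n\le b+\max_{u\le n}\Sigma(u,n)$, where $\EE\Sigma(u,n)\le Cb-c(n-u)/b$. Kingman's bound \cite{Kingman}, in the form $\EE\sup_t(M_t-at)\le\rho/(2a)$ for $a>0$, gives $\EE W_n\le Cb$.

For a small buffer and $0\le n\le n_J$, \eqref{up} gives
\[
W_n\le\max(X_0,b)+\max_{0\le u\le n}\Sigma(u,n).
\]
The mean of the right side is at most $Cb$, by \eqref{reset} and Doob's inequality. Block $J$ adds at most $CN^2\le CbT$ to the sum of the $W_n$ over a period.

So in both cases $\bar N\le C_1b$ for some $C_1\ge10$. We take $b=\lfloor L/C_1\rfloor$, and it remains to prove
\begin{equation}\label{goal}
\iota\le Cb^{-j-1}e^{-c\xi}.
\end{equation}

\medskip
\noindent\textit{Idle steps.}
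Put $s=\theta/2$, so that $\mu(s)<1$, and let $e_i=\EE e^{-sX_i}$. If step $n_i+u+1$ belongs to block $i$, then by \eqref{low} and \eqref{ch}
\begin{equation}\label{idle}
\PP\{\text{step $n_i+u+1$ is idle}\}\le e_i\,\mu(s)^u+ue^{-\theta(N-1)} .
\end{equation}
So block $i$ has at most $Ce_i+Ce^{-cb}$ idle steps on average.

Overflows are harmless. Let $1\le i\le J$, or $i=J+1$ for a large buffer. If $u$ is the last overflow in $(0,n_i]$, then \eqref{low} gives $X_i\ge N-4b+M_{n_i-u}$. Since $N\ge10b$ and $T\le C\min(b^2,N^2/b)$,
\begin{equation}\label{over}
\PP\{X_i\le b,\ (0,n_i]\text{ contains an overflow}\}\le Te^{-N^2/(8\rho T)}\le Ce^{-cb}.
\end{equation}

For $1\le i\le J$ put
\[
p=i-\nu(i),\qquad\kappa=J/\nu(i),\qquad t=n_i-n_p,\qquad g=vt-b\nu(i).
\]
Then $\Sigma(n_p,n_i)=g+M_t$, where $M_t$ is independent of $X_p$. Since $\nu(p)\ge2\nu(i)$ and $\kappa\le J\le b$, we have $b\ge g\ge a_p-a_i-v\ge cb\kappa^{-1/4}$. Consequently
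\begin{equation}\label{gap}
t\asymp\frac{b^2}{\xi\kappa},\qquad\frac{g^2}t\ge c\,\xi\sqrt\kappa,\qquad b\ge g\ge c\max\big(b^{3/4},\xi\sqrt\kappa\big).
\end{equation}
If $(n_p,n_i]$ contains no overflow, then $X_i\ge g+M_t$, because $X_p\ge0$. Hence
\[
e_i\le e^{-sg/2}+e^{-g^2/(8\rho t)}+Ce^{-cb}\le Ce^{-c\xi\sqrt\kappa}.
\]
At most $\kappa$ cuts share a given value $\kappa\in\{1,2,4,\dots\}$. Also $e_0\le Ce^{-c\xi}$ from the second period on. This follows from \eqref{reset} for a small buffer, and from $\xi\le2$ for a large one. So such a period has at most $Ce^{-c\xi}$ idle steps on average. Dividing by $T\asymp b^2/\xi$ gives \eqref{goal} for $j=1$. \qed

\section{Option 2}

Two things remain to be proved: Lemma~\ref{del} and the bound \eqref{goal}, both for $j=2$.

\subsection{Distribution of the queue length}\label{s31}

A cancelled request can now reveal the missing arrivals without emptying the queue. We therefore follow the deletions one at a time.

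\begin{proof}[Proof of Lemma~\ref{del} for $j=2$]
Suppose that $\omega_r$ has no overflow and no zero. We claim that $\omega_{r+1}$ produces the same signals, and that its queue is shorter by one from the step of the deleted arrival on.

Consider such a step $i$, and assume the claim for the earlier steps. Under $\omega_r$ we have $1\le Y_i=Z_i\le N-1$. Under $\omega_{r+1}$ both values are smaller by one, so there is no idleness or overflow and the request $K_i$ is the same. If $K_i>Z_i$, it is cancelled under both inputs. If $K_i\le Z_i$, then $Z_i-K_i=W_i\ge1$, so it is met under both inputs. This proves the claim.

Thus on $F_{k,t}\cap\{S\ge\sigma,\,W_k<m+y\}$ either one of the $m$ inputs $\omega_0,\dots,\omega_{m-1}$ has a zero, or $W_k(\omega_m)=W_k(\omega_0)-m<y$. Apply \eqref{dens} and \eqref{zero} as before.
\end{proof}

This completes the proof of Theorem~\ref{t1} and of the lower bound in Theorem~\ref{t2}.

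\subsection{Loss probability}

We use the schedule and the notation of Section~\ref{s23}. Under Option 2 a cut is dangerous only if the queue exceeds the request by very little. This gains a factor $1/b$.

Let $1\le i\le J$. For a large buffer we also allow $i=J+1$, with $p=0$, $\kappa=1$ and $t=T\asymp b^2$. We claim that
\begin{equation}\label{rec}
e_i\le Cb^{-1}e^{-c\xi\sqrt\kappa}+Cb^{-1/2}\sum_{h=p}^{i-1}e_h .
\end{equation}
Since $b\ge\xi\sqrt\kappa$, the first term absorbs all errors of the form $Ce^{-cb}$. By \eqref{over} we may therefore assume that $(n_p,n_i]$ contains no overflow. We use the unimodality of the Poisson law and the following consequence of Stirling's formula:
\begin{equation}\label{llt}
\PP\{M_t=-z\}\le Ct^{-1/2}e^{-(z^+)^2/(4\rho t)} .
\end{equation}

Suppose first that $(n_p,n_i]$ contains no idle step, and let $i\le J$. Then $X_i=X_p+g+M_t+br$, where $r\ge0$ is the number of cancelled cuts. Given $X_p$, an equality $X_i=y$ with $y\le g/2$ confines $M_t$ to a progression of step $b$ inside $(-\infty,-g/2]$. Poisson probabilities increase up to the mean. So by \eqref{ch}, \eqref{llt} and \eqref{gap} this has probability at most
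\[
\max_{z\ge g/2}\PP\{M_t=-z\}+b^{-1}\PP\{M_t\le-g/2\}\le Cb^{-1}e^{-c\xi\sqrt\kappa}.
\]
Multiply by $e^{-sy}$ and sum over $y$. The values $y>g/2$ add at most $e^{-sg/2}$, which obeys the same bound by \eqref{gap}.

For $i=J+1$, any equality $X_i=y$ confines $M_t$, given $X_0$, to a progression of step $b$. This has probability at most $Ct^{-1/2}+b^{-1}\le C/b$, and here $\xi\le2$. So in both cases we obtain the first term of \eqref{rec}.

Suppose next that $(n_p,n_i]$ contains an idle step. Let $n'$ be the middle step of block $i-1$. By \eqref{idle}, an idle step in $(n',n_i]$ has probability at most $Ce^{-cb}$. If there is none, then the idle step lies in $(n_p,n']$, and $X_i-W_{n'}$ equals $\sum_{n'<k\le n_i}(A_k-1)$ or this sum minus $b$. The sum is independent of the history up to $n'$. By \eqref{llt} it takes each value with probability at most $Cb^{-1/2}$. So this case adds to $e_i$ at most
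\[
Cb^{-1/2}\,\PP\{(n_p,n']\text{ contains an idle step}\}+Ce^{-cb}.
\]
Applying \eqref{idle} to blocks $p,\dots,i-1$ completes the proof of \eqref{rec}.

Let $E_n$ be the sum of the $e_i$ over all cuts of the first $n$ periods. The intervals $[i-\nu(i),i)$ with a common value of $\nu(i)$ are disjoint. So each $e_h$ occurs on the right of \eqref{rec} for at most $\log_2b+2$ cuts. Sum \eqref{rec}, using \eqref{reset} for cut $0$ when the buffer is small, and $e_0\le1$ in the first period:
\[
E_n\le1+Cnb^{-1}e^{-c\xi}+Cb^{-1/2}(\log_2b+2)E_n .
\]
For large $b$ the last coefficient is below $1/2$, so $E_n\le2+Cnb^{-1}e^{-c\xi}$. By \eqref{idle} and $T\asymp b^2/\xi$, this gives \eqref{goal} for $j=2$. Theorem~\ref{t2} is proved. \qed

\subsection{Consecutive losses}

The customers of a removed batch belong to one series of consecutive losses, because any arrivals between them were blocked. The schedule above uses batches of order $L$ when $N^2\ge L^3$. In that range the advantage of Option 2 cannot be obtained with batches of a smaller order.

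\begin{proposition}
Let $\rho$, $L$ and $N$ be as in Theorem~\ref{t2}, and let $1\le B\le L$ be an integer. Under Option 2, a blind rule with all $K_n\le B$ and $\bar N\le L$ has $\varepsilon\ge cB^{-1}L^{-2}e^{-CL^3/N^2}$.
\end{proposition}

\begin{proof}
Take $m,t,\sigma,D$ as in the lower bound of Section~\ref{s23}, with the constants chosen so that \eqref{noov} holds for windows of $2t$ steps. The case $L>c_1N$ was settled there. Otherwise consider the event that $(k-2t,k]$ contains no overflow, $W_k<m$, and each half of this window has at least $\sigma$ arrivals. Its average probability is at least $\frac58-\frac29>\frac13$.

On this event delete $m$ random arrivals from the second half. As long as the new path stays at or above $B$ in that half, it is not idle and its requests are met. So it has the same signals as the old path, as in the proof of Lemma~\ref{del} for $j=1$. This cannot last until $k$, because the old path has $W_k<m$. Hence the second half has a first step $i$ at which the new path is below $B$, and there is no overflow in $(k-2t,i]$.

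Now delete random arrivals from the first half, one at a time. Apply the argument of Section~\ref{s31} to the steps up to $i$. It shows that one of the inputs with $0,\dots,B-1$ further deletions has a zero in the window. Using \eqref{dens} for each half, we get $\frac13\le2tBD^2e^\rho\iota$.
\end{proof}

\section{Conclusion}

In overload, and for the loss targets of Theorem~\ref{t1}, an asymptotically optimal renovation rule can be written down without any search. It lets the buffer fill, removes one large batch, and keeps the queue just above the curve $H_\ell$ until the level $L^*$ is reached. Then it lets the buffer fill again. No blind rule is asymptotically better. The rule is comparable with RED only when the mean queue is a fixed fraction of the buffer.

The lower bounds apply in particular to every law $(q_i)$, but we have not identified the best such law. The constants in Theorem~\ref{t2} are not sharp, and all our rules need the exact value of the load.

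\begin{thebibliography}{99}

\bibitem{Kreinin} A.~Ya. Kreinin, Queueing systems with renovation, Journal of Applied Mathematics and Stochastic Analysis 10 (4) (1997) 431--441.

\bibitem{Zaryadov} I.~S. Zaryadov, The $GI/M/n/\infty$ queuing system with generalized renovation, Automation and Remote Control 71 (4) (2010) 663--671.

\bibitem{KR17} M.~Konovalov, R.~Razumchik, Queueing systems with renovation vs.\ queues with RED. Supplementary material, arXiv:1709.01477 (2017).

\bibitem{KR18} M.~G. Konovalov, R.~V. Razumchik, Comparison of two active queue management schemes through the $M/D/1/N$ queue, Informatika i Ee Primeneniya 12 (4) (2018) 9--15.

\bibitem{FJ} S.~Floyd, V.~Jacobson, Random early detection gateways for congestion avoidance, IEEE/ACM Transactions on Networking 1 (4) (1993) 397--413.

\bibitem{Bonald} T.~Bonald, M.~May, J.-C. Bolot, Analytic evaluation of RED performance, in: Proceedings of IEEE INFOCOM 2000, Vol.~3, pp. 1415--1424.

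\bibitem{Hajek} B.~Hajek, Extremal splittings of point processes, Mathematics of Operations Research 10 (4) (1985) 543--556.

\bibitem{LR} K.~Y. Lin, S.~M. Ross, Admission control with incomplete information of a queueing system, Operations Research 51 (4) (2003) 645--654.

\bibitem{HS} D.~Honhon, S.~Seshadri, Admission control with incomplete information to a finite buffer queue, Probability in the Engineering and Informational Sciences 21 (1) (2007) 19--46.

\bibitem{HR} R.~Hassin, L.~Ravner, Using memory to control admission to unobservable queues, arXiv:2606.02464 (2026).

\bibitem{Blue} W.~Feng, K.~G. Shin, D.~D. Kandlur, D.~Saha, The BLUE active queue management algorithms, IEEE/ACM Transactions on Networking 10 (4) (2002) 513--528.

\bibitem{BBR} N.~Cardwell, Y.~Cheng, C.~S. Gunn, S.~H. Yeganeh, V.~Jacobson, BBR: congestion-based congestion control, ACM Queue 14 (5) (2016) 20--53.

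\bibitem{SSX} J.~Spencer, M.~Sudan, K.~Xu, Queuing with future information, Annals of Applied Probability 24 (5) (2014) 2091--2142.

\bibitem{Kingman} J.~F.~C. Kingman, Some inequalities for the queue $GI/G/1$, Biometrika 49 (1962) 315--324.

\end{thebibliography}

\end{document}
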